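# A Sharp Sobolev Exponent for Graph Interfaces between Dirichlet and Neumann Zones in Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous optimization of a domain in $\mathbb R^d$, subject to a uniform cone condition, and of a mixture of two conductors inside it. The free boundary carries a Dirichlet condition in a fixed zone and a Neumann condition outside it, and the two parts may meet. When the zones are separated by the graph of a continuous function $\sigma$ and $d\ge3$, the critical regularity is $W^{1,d/2}$. If $\sigma\in W^{1,d/2}_{\rm loc}$, there are data for which no optimal design exists. On the other hand, every Lipschitz function can be changed on a set of arbitrarily small measure so that it stays in $W^{1,p}_{\rm loc}$ for all $p<d/2$ and optimal designs exist for all admissible data. In the plane no continuous graph gives existence for all data, but the level sets of a generic continuous function do.

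## 1 Introduction

Existence theorems in optimal design need compactness of the designs and continuity of the state. For mixtures of materials both come from homogenization [18, 2], and for domains they come from the uniform cone condition [6, 13]. Erceg, Kunštek and Vrdoljak [9] combined the two methods to optimize a two-phase body together with its shape. In their model the type of boundary condition is decided by position: the free boundary is grounded in one fixed zone and insulated in another.

Their general existence result [9, Theorem 2.9] requires the zones to be disjoint compact sets, so the moving Dirichlet and Neumann parts never touch. They show that the state can be discontinuous if the zones share a straight interface [9, Example 2.8], and point to more special families of domains, as in [12, Chapter 2], for the treatment of junctions. Limits of mixed problems with arbitrarily varying Dirichlet parts are described by Calvo-Jurado, Casado-Díaz and Luna-Laynez [4, 5]; in general they contain an additional measure term. Stability of planar mixed problems is studied in [8].

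In this paper we keep the full cone class and ask which zones may touch without any further relaxation. For zones separated by the graph of a continuous function $\sigma$, we give a necessary and sufficient capacitary condition for existence to hold for all data. We then find exactly how much Sobolev regularity this condition allows. For $d\ge3$ it always fails if $\sigma\in W^{1,d/2}_{\rm loc}$. It can hold with $\nabla\sigma$ in any given Orlicz class of growth $o(t^{d/2})$, even when the interface is flat outside a set of arbitrarily small measure. In three dimensions the threshold is therefore $3/2$. We know of no earlier existence theorem with touching zones in the full cone class.

The good interfaces carry thin spikes on many scales. One generation of spikes of aspect ratio $\tau$ contributes about $\tau^{d-1-p}$ to $\int|\nabla\sigma|^p$. About $\tau^{-(d-2)/2}$ generations suffice to transmit the Dirichlet condition to the points where a Lipschitz surface touches the interface. The total cost is $\tau^{d/2-p}$. The converse is proved by constructing a random Cantor set of contact points.

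Several ingredients are classical. The capacitary condition is a boundary analogue of the stability of compact sets in the sense of Keldysh and Hedberg [1, Chapter 11]. The effect of thin obstacles with large capacity is familiar from Cioranescu and Murat [7]. Category arguments showing that typical graphs meet regular graphs in small sets appear in [14, 3]. The converse uses Maz'ya's truncation method [17] and the relation between percolation and capacity due to Lyons [16].

The design problem is the following. Let $D\subset\mathbb R^d$, $d\ge2$, be bounded and open, and let $Q\subset\mathbb R^d$ be a closed set, the *Dirichlet zone*. A body $\Omega\subset D$ with conductivity $\mathbf A$ and fixed boundary part $\Gamma_0$ has temperatures $\mathsf u=(u_1,\dots,u_m)$ solving

$$
\begin{cases}
-\operatorname{div}(\mathbf A\nabla u_i)=f_i&\text{in }\Omega,\\
u_i=h_i&\text{on }\Gamma_0,\\
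u_i=0&\text{on }(\partial\Omega\setminus\Gamma_0)\cap Q,\\
\mathbf A\nabla u_i\cdot\mathbf n=0&\text{on }(\partial\Omega\setminus\Gamma_0)\setminus Q.
\end{cases}\tag{1}
$$

With $\theta$ denoting the local fraction of the first phase, one minimizes

$$
\mathcal J(\Omega,\theta,\mathbf A)=\int_\Omega\theta\,g_\alpha(x,\mathsf u)+(1-\theta)\,g_\beta(x,\mathsf u)\,dx .
$$

Section 2 states the main theorem and reduces it to the capacitary condition. Section 3 constructs the good interfaces, and Section 4 proves the obstruction at the exponent $d/2$. Section 5 treats planar graphs and level sets.

## 2 Existence and nonexistence

### 2.1 Preparation

Write $n=d-1$ and $x=(x',x_d)$, and identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$. For continuous $\sigma:\mathbb R^n\to\mathbb R$ put $Q_\sigma=\{x_d\le\sigma(x')\}$.

An open set $\Omega$ has the *$\varepsilon$-cone property* if for each $x\in\partial\Omega$ there is a unit vector $\xi$ such that

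$$\{z:(z-y)\cdot\xi\ge|z-y|\cos\varepsilon,\ 0<|z-y|<\varepsilon\}\subset\Omega\qquad\text{for all }y\in\overline\Omega\cap B(x,\varepsilon).$$

Following [9], we call the data *admissible* if they satisfy these conditions.

- **(A1)** $D$ is bounded and open, $0<\alpha<\beta$, $0<q_\alpha<V$ and $\varepsilon>0$.
- **(A2)** $\Gamma_0\ne\emptyset$ is the manifold interior of a compact $(d-1)$-dimensional Lipschitz manifold with boundary contained in $\overline D$.
- **(A3)** The class $\mathcal O$ of connected open sets $\Omega\subset D$ with the $\varepsilon$-cone property, $|\Omega|=V$ and $\Gamma_0\subset\partial\Omega$ is nonempty.
- **(A4)** $f_i\in L^2(D)$, and $h_i$ is the trace of some $H_i\in H^1(D)$.
- **(A5)** $g_\alpha,g_\beta$ are Carathéodory functions bounded in absolute value by $\varphi_0(x)+\psi_0(x)|\mathsf u|^q$. Here $1\le q<q^*=2d/(d-2)$, $\varphi_0\in L^{s_1}(D)$ with $s_1>1$, and $\psi_0\in L^{s_2}(D)$ with $1/s_2+q/q^*<1$. For $d=2$, $q^*=\infty$.

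The set $\mathcal A$ of designs consists of the triples with $\Omega\in\mathcal O$, $\theta\in L^\infty(\Omega;[0,1])$, $\int_\Omega\theta=q_\alpha$ and $\mathbf A\in\mathcal K(\theta)$ a.e. Here $\mathcal K(\theta)$ is the set of effective conductivities of mixtures of $\alpha\mathbf I$ and $\beta\mathbf I$ in proportions $\theta$ and $1-\theta$. Its elements are symmetric and lie between $\alpha\mathbf I$ and $\beta\mathbf I$. Moreover, $\mathcal K(1)=\{\alpha\mathbf I\}$ and $\mathcal K(0)=\{\beta\mathbf I\}$.

**Capacity.** For $d\ge3$, $\operatorname{cap}E$ is the infimum of $\int|\nabla v|^2$ over $v\in L^{q^*}(\mathbb R^d)$ with $v\ge1$ near $E$. For $d=2$ we use the full $H^1$ norm. Sets of zero capacity are called polar, and "q.e." means outside a polar set. We use the following standard facts [1, 10, 15].

- **(C1)** Capacity is monotone, countably subadditive and continuous along decreasing sequences of compact sets. Bi-Lipschitz homeomorphisms change it by a bounded factor. Every nonpolar Borel set has a compact nonpolar subset. Lipschitz manifolds of dimension $d-2$ are polar, and polar sets are $\mathcal H^{d-1}$-null.
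- **(C2)** Quasi every point is a Lebesgue point of a given $u\in H^1_{\rm loc}$. We identify $u$ with the limit of its means $u_r(x)$ over $B(x,r)$. Convergence in $H^1$ implies q.e. convergence of a subsequence. In the definition of capacity one may equivalently require $v\ge1$ q.e. on $E$.
- **(C3)** If $u\in H^1(\mathbb R^d)$ vanishes q.e. on a closed set $F$, then $u$ is an $H^1$ limit of functions in $C_c^\infty(\mathbb R^d\setminus F)$ [1, Theorem 9.1.3].
- **(C4)** Let $d\ge3$ and $\mathcal E(\mu)=c_d\iint|x-y|^{2-d}d\mu\,d\mu$, with the usual normalization. Then $\operatorname{cap}B(x,r)=Cr^{d-2}$. A measure $\mu\geq 0$ of finite energy satisfies $\mu(E)^2\le\mathcal E(\mu)\operatorname{cap}E$ for Borel $E$. Every compact nonpolar set carries a measure of energy $1$.

If $\Omega$ is Lipschitz and $v\in H^1(\Omega)$, then by (C2) all $H^1$ extensions of $v$ agree q.e. on $\overline\Omega$. On a relatively open part of $\partial\Omega$, vanishing q.e. is equivalent to having zero trace.

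**The state.** The boundary of $\Omega$ may run along the interface $\partial Q$, and the condition imposed there is a matter of convention. We allow all conventions. Set

$$
\begin{aligned}
W^-(\Omega)&=\{v\in H^1(\Omega):v=0\text{ q.e. on }\Gamma_0\cup(\partial\Omega\cap Q)\},\\
W^+(\Omega)&=\{v\in H^1(\Omega):v=0\text{ q.e. on }\Gamma_0\cup(\partial\Omega\cap\operatorname{int}Q)\}.
\end{aligned}
$$

A *boundary rule* assigns to each $\Omega\in\mathcal O$ a closed subspace $W(\Omega)$ with $W^-(\Omega)\subset W(\Omega)\subset W^+(\Omega)$. One example is to require zero trace on $\Gamma_0\cup(\partial\Omega\cap Q_1)$, where $Q_1$ is any Borel set between $\operatorname{int}Q$ and $Q$. The state is defined by

$$
u_i\in H_i+W(\Omega),\qquad\int_\Omega\mathbf A\nabla u_i\cdot\nabla\varphi=\int_\Omega f_i\varphi\quad\text{for all }\varphi\in W(\Omega).\tag{2}
$$

This is the weak form of (1) when $H_i$ vanishes in the Dirichlet zone, as it does in [9]. We study the problem

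$$
\mathcal J(\Omega,\theta,\mathbf A)\to\min,\qquad(\Omega,\theta,\mathbf A)\in\mathcal A,\quad\mathsf u\text{ solves (2)}.\tag{3}
$$

To measure perturbations of an interface, fix a nondecreasing $\omega:(0,\infty)\to(0,\infty)$ and a Young function $\Theta$ such that

$$\lim_{t\to0}\omega(t)/t=\infty,\qquad\lim_{t\to\infty}\Theta(t)/t^{d/2}=0.\tag{4}$$

For continuous $b\in W^{1,1}_{\rm loc}(\mathbb R^n)$ put

$$
\mathcal S(b)=\|b\|_\infty+\sup_{y\ne z}\frac{|b(y)-b(z)|}{\omega(|y-z|)}+\|\nabla b\|_{L^\Theta}+|\{b\ne0\}|,
$$

where $\|\cdot\|_{L^\Theta}$ is the Luxemburg norm.

**Theorem 2.1.**

1. *Let $d\ge3$, let $\sigma_0$ be Lipschitz, let $\omega,\Theta$ satisfy (4), and let $\eta>0$. There is a continuous $\sigma$ with $\mathcal S(\sigma-\sigma_0)<\eta$ such that problem (3) with $Q=Q_\sigma$ has a solution for all admissible data and every boundary rule.*

2. *Let $\sigma$ be continuous. If $d\ge3$, assume also that $\sigma\in W^{1,d/2}_{\rm loc}(\mathbb R^n)$. Let the bounded open set $D$ contain a ball of radius $R$ centred on the graph of $\sigma$, and let $0<\alpha<\beta$ and $0<\varepsilon\le\varepsilon_0(d,R)$. Then there are admissible $\Gamma_0,V,q_\alpha$ and a smooth source $f_1$, with $m=1$ and $H_1=0$, having the following property. For every boundary rule there are $g_\alpha,g_\beta\ge0$ satisfying (A5) for which problem (3) with $Q=Q_\sigma$ has no solution.*

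**Remark 2.2.** Take $\omega(t)=t\log(3+1/t)$, and take $\Theta(t)$ comparable to $t^{d/2}/\log t$ for large $t$. Part 1 then gives a single $\sigma$ that is locally Hölder continuous with every exponent below $1$ and belongs to $W^{1,p}_{\rm loc}$ for every $p<d/2$.

### 2.2 Stable zones

For a unit vector $e$ and $L\ge1$, let $\mathcal G(e,L)$ be the family of *Lipschitz graphs*

$$\Gamma=\{G_\Gamma=0\},\qquad G_\Gamma(x)=x\cdot e-\phi\big(x-(x\cdot e)e\big),$$

where $\phi:e^\perp\to\mathbb R$ is $L$-Lipschitz. The function $G_\Gamma$ is $2L$-Lipschitz, and $G_\Gamma(x+te)=G_\Gamma(x)+t$. If $e'$ is close to $e$, then $G_\Gamma$ grows with slope at least $1/2$ along $e'$, so $\Gamma\in\mathcal G(e',4L)$. Hence countably many of these families contain all Lipschitz graphs.

Call $Q$ **stable** if, for every Lipschitz graph $\Gamma$ and every $u\in H^1(\mathbb R^d)$,

$$u=0\text{ q.e. on }\Gamma\cap\operatorname{int}Q\quad\Longrightarrow\quad u=0\text{ q.e. on }\Gamma\cap Q.\tag{5}$$

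By a partition of unity, stability gives $W^+(\Omega)=W^-(\Omega)$ for all $\Omega\in\mathcal O$.

We take three facts from [6] and [9, Lemma 2.6 and Steps I and IV of the proof of Theorem 2.3]. None of them involves the zones.

- **(E1)** There are extension operators $H^1(\Omega)\to H^1(\mathbb R^d)$ whose norms are bounded uniformly in $\Omega\in\mathcal O$. The Poincaré inequality for functions vanishing on $\Gamma_0$ is also uniform.
- **(E2)** Every sequence in $\mathcal A$ has a subsequence $(\Omega_j,\theta_j,\mathbf A_j)$ converging to some $(\Omega,\theta,\mathbf A)\in\mathcal A$ in the following sense. We have $\chi_{\Omega_j}\to\chi_\Omega$ in $L^1$, $\partial\Omega_j\to\partial\Omega$ in Hausdorff distance, and $\chi_{\Omega_j}\theta_j\rightharpoonup\chi_\Omega\theta$ weakly-$*$. Each open $U\Subset\Omega$ eventually lies in $\Omega_j$, and $\mathbf A_j$ H-converges to $\mathbf A$ on $U$.
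- **(E3)** If, in addition, extensions of the states converge weakly in $H^1(\mathbb R^d)$ to an extension of the state of the limit design, then the values of $\mathcal J$ converge.

**Theorem 2.3.** *If $Q$ is stable, problem (3) has a solution for all admissible data and every boundary rule.*

*Proof.* Apply (E2) to a minimizing sequence. Fix $i$ and omit it from the notation. By (2) and (E1), the states $u^j$ and the functions $v^j=u^j-H$ have extensions that are bounded in $H^1(\mathbb R^d)$. Along a subsequence these converge weakly to $u$ and $v$, and $u=H+v$ in $\Omega$.

**Step I.** We show that $v\in W^+(\Omega)$. Vanishing q.e. on $\Gamma_0$ defines a closed subspace, so it passes to weak limits. Let $\zeta\in C_c^\infty(\operatorname{int}Q)$. Then $\zeta v^j\in H^1_0(\Omega_j)$, so $\chi_{\Omega_j}\zeta v^j$ is bounded in $H^1(\mathbb R^d)$. Its limit $\chi_\Omega\zeta v$ therefore belongs to $H^1(\mathbb R^d)$. The complement of $\Omega$ has positive lower density at each boundary point, so (C2) gives $\zeta v=0$ q.e. on $\partial\Omega$.

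**Step II.** Let $F=\overline{\Gamma_0}\cup(\partial\Omega\cap Q)$ and $\varphi\in C_c^\infty(\mathbb R^d\setminus F)$. The compact set $Q\cap\operatorname{supp}\varphi$ misses $\partial\Omega$, hence also $\partial\Omega_j$ for large $j$. Thus $\varphi$ is a test function in (2) on $\Omega_j$.

H-convergence gives $\mathbf A_j\nabla u^j\rightharpoonup\mathbf A\nabla u$ in $L^2(U)$ for each $U\Subset\Omega$ [2, Proposition 1.2.19]. The contribution of $\Omega_j\setminus U$ to (2) is at most $C|\Omega_j\setminus U|^{1/2}$. Letting $j\to\infty$ and then $U\uparrow\Omega$, we obtain

$$\int_\Omega\mathbf A\nabla u\cdot\nabla\varphi=\int_\Omega f\varphi .$$

Since $\overline{\Gamma_0}\setminus\Gamma_0$ is polar, (C3) extends this identity to all $\varphi\in W^-(\Omega)$. By stability $W^-(\Omega)=W(\Omega)=W^+(\Omega)$, so $u$ is the state of the limit design. Now (E3) applies. ∎

### 2.3 Unstable zones

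Say that $Q$ is *unstable at $x_0$ along $\Gamma$* if (5) fails for functions supported in arbitrarily small neighbourhoods of $x_0$.

Suppose that $u$ violates (5), and let $Y$ be any nonpolar subset of $\Gamma\cap\partial Q\cap\{u\ne0\}$. By countable subadditivity, some $x_0\in Y$ has the property that each of its neighbourhoods meets $Y$ in a nonpolar set. Multiplying $u$ by cut-off functions shows that $Q$ is unstable at $x_0$.

**Theorem 2.4.** *Let $\sigma$ be continuous, let $Q=Q_\sigma$ be unstable at $x_0$ along $\Gamma\in\mathcal G(e,L)$, and let $B(x_0,R)\subset D$. Then the conclusion of Theorem 2.1(2) holds for $\varepsilon\le\varepsilon_1(d,L,R)$. In particular, $Q_\sigma$ is stable if and only if (3) has a solution for all admissible data and every boundary rule.*

*Proof.* **Step I.** Let $P\subset e^\perp$ be an open cube of side $r$ centred at the projection of $x_0$, and put

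$$\Omega_*=\{y+te:y\in P,\ \phi(y)<t<\phi(y)+r\}.$$

For small $r=r(d,L,R)$ this is a Lipschitz domain in $B(x_0,R/2)$. It has the $2\varepsilon_1$-cone property for some $\varepsilon_1=\varepsilon_1(d,L,R)$, and its boundary coincides with $\Gamma$ near $x_0$.

Choose a small piece $\Gamma_0\subset\partial\Omega_*$ as in (A2) whose closure misses the vertical line through $x_0$. Take $0\le\zeta\in C_c^\infty(\mathbb R^n)$ with $\zeta(x_0')>0$ that vanishes on the vertical projection of $\Gamma_0$. The shears

$$T_t(x)=(x',x_d+t\zeta(x'))$$

preserve volume, fix $\Gamma_0$, and tend to the identity in $C^1$ as $t\to0$. Hence $\Omega_t=T_t(\Omega_*)$ has the $\varepsilon_1$-cone property for small $|t|$.

Fix a ball $E\Subset\Omega_*$. Set $V=|\Omega_*|$, $q_\alpha=|E|$, $\theta_*=\chi_E$ and $\mathbf A_*=(\alpha\theta_*+\beta(1-\theta_*))\mathbf I$. The designs $(\Omega_t,\theta_*\circ T_t^{-1},\mathbf A_*\circ T_t^{-1})$ belong to $\mathcal A$.

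For a source $f$, let $u^t\in H^1(\Omega_*)$ be the corresponding state composed with $T_t$, and let $W_t=\{v\circ T_t:v\in W(\Omega_t)\}$. Then $u^t\in W_t$ and

$$
\int_{\Omega_*}\mathbf A_t\nabla u^t\cdot\nabla\varphi=\int_{\Omega_*}(f\circ T_t)\varphi\qquad(\varphi\in W_t),\tag{6}
$$

where $\mathbf A_t=(\nabla T_t)^{-1}\mathbf A_*(\nabla T_t)^{-\top}\to\mathbf A_*$ uniformly.

**Step II.** Consider the closed subspace

$$Z=\{v\in H^1(\Omega_*):v=0\text{ q.e. on }\partial\Omega_*\cap Q\cap\{\zeta(x')>0\}\}.$$

For $t<0$, the shear maps $Q\cap\{\zeta>0\}$ into $\operatorname{int}Q$. Therefore $u^t\in Z$.

By instability there is $w\notin Z$ that vanishes q.e. on $\partial\Omega_*\cap\operatorname{int}Q$ and is supported in a small ball on which $\zeta>0$. For $t>0$, a point of this ball is mapped into $Q$ only if it lies in $\operatorname{int}Q$. Therefore $w\in W_t$ for $t>0$.

The space $C_c^\infty(\Omega_*)$ is dense in $L^2(\Omega_*)$, hence in the dual of $H^1(\Omega_*)$. Given $\eta>0$, choose $f\in C_c^\infty(\Omega_*)$ within $\eta$ of the functional $\varphi\mapsto\int\mathbf A_*\nabla w\cdot\nabla\varphi$. Testing (6) with $u^t-w$ gives

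$$\limsup_{t\downarrow0}\|u^t-w\|_{H^1}\le C\eta,$$

with $C$ independent of $\eta$ and of the rule. Fix $\eta$ so that $C\eta<\operatorname{dist}(w,Z)$, and put $f_1=f$.

The family $(u^t)$ is bounded in $H^1(\Omega_*)$. Its weak limit points as $t\uparrow0$ lie in $Z$, and those as $t\downarrow0$ do not. Consequently there is a sequence $t_j\to0$ with $u^{t_j}\rightharpoonup u^\sharp\ne u^0$.

**Step III.** Extend $u^\sharp$ by zero and define

$$
g_\alpha(x,u)=|u-u^\sharp(x)|^2+\chi_{D\setminus E}(x),\qquad
g_\beta(x,u)=|u-u^\sharp(x)|^2+\chi_{D\setminus(\Omega_*\setminus E)}(x).
$$

By the Sobolev embedding these functions satisfy (A5) with $q=2$. The cost of the design indexed by $t_j$ tends to zero, so $\inf\mathcal J=0$.

A design of zero cost must satisfy $|\Omega\setminus\Omega_*|=0$. Both domains are Lipschitz and have volume $V$, so $\Omega=\Omega_*$. Zero cost also forces $\theta=\chi_E$, and hence $\mathbf A=\mathbf A_*$. The state is then $u^0\ne u^\sharp$, and the cost is positive, a contradiction.

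The last assertion of the theorem follows by combining this with Theorem 2.3. ∎

## 3 Interfaces below the critical exponent

### 3.1 Preparation

The following two lemmas hold for $d\ge2$. The first concerns surfaces that cross $\Gamma$ transversally.

**Lemma 3.1.** *Let $a\perp e$ be a unit vector and $\Gamma\in\mathcal G(e,L)$. Let $G(x)=x\cdot a+G_0(x)$ with $\operatorname{Lip}G_0\le1/(4L)$. For fixed $R$,*

$$\operatorname{cap}\big(\Gamma\cap\{|G|\le\delta\}\cap B(0,R)\big)\to0\quad\text{as }\delta\to0,$$

*uniformly in $\Gamma$ and $G_0$.*

*Proof.* Use orthonormal coordinates $y=(y_1,y'',y_d)$ with $y_1=x\cdot a$ and $y_d=x\cdot e$. The map $\Psi_1(y)=(y_1,y'',G_\Gamma(y))$ and its inverse are $2L$-Lipschitz. Thus $G\circ\Psi_1^{-1}=y_1+G_1$ with $\operatorname{Lip}G_1\le1/2$. The map $\Psi_2(y)=(y_1+G_1(y),y'',y_d)$ is therefore a bi-Lipschitz homeomorphism with constant $2$.

The composition $\Psi_2\circ\Psi_1$ sends the set in question into $\{|y_1|\le\delta,\ |y''|\le R,\ y_d=0\}$. As $\delta\downarrow0$, these compact sets decrease to a polar set, and (C1) applies. ∎

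**Lemma 3.2.** *Let $y\in\Gamma\in\mathcal G(e,L)$ and $B(y,\rho)\subset B(x,r)$. If $u\in H^1(\mathbb R^d)$ vanishes q.e. on $\Gamma\cap B(y,\rho)$, then*

$$|u_r(x)|\le C(d,L)\int_{B(x,r)}|\nabla u(z)|\,(\rho+|z-y|)^{1-d}\,dz .$$

*Proof.* Each point of $B'=B(y,\rho/(4L))$ is joined to $\Gamma$ by a segment parallel to $e$ inside $B(y,\rho)$. Integration along these segments gives

$$|B'|^{-1}\int_{B'}|u|\le C\rho^{1-d}\int_{B(y,\rho)}|\nabla u|.$$

By [11, Lemma 7.16], for a.e. $w\in B(x,r)$,

$$|u(w)-u_r(x)|\le C\int_{B(x,r)}|\nabla u(z)|\,|z-w|^{1-d}dz.$$

Average this over $w\in B'$. The mean of $|z-w|^{1-d}$ over $B'$ is at most $C(\rho+|z-y|)^{1-d}$, and the claim follows. ∎

### 3.2 Spikes on many scales

For the rest of this section let $d\ge3$ and $s=(d-2)/2$. For $j\in\mathbb N$, let $\mathcal U(e,L,j)$ be the set of continuous $\sigma$ for which some $\delta>0$ has the following property.

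> **(P)** Let $\Gamma\in\mathcal G(e,L)$. Let $u\in H^1(\mathbb R^d)$ satisfy $0\le u\le1$, $\|\nabla u\|_2\le1$ and $u=0$ q.e. on $\Gamma\cap\{x_d<\sigma(x')-\delta\}$. Let $\mu\geq 0$ be a measure with $\mathcal E(\mu)\le1$ carried by $\Gamma\cap\{|x'|\le j,\ |x_d-\sigma(x')|\le\delta\}$. Then $\int u_r\,d\mu\le1/j$ for some $r\in(0,1/j)$.

This set is open for uniform convergence: if $\|\tilde\sigma-\sigma\|_\infty\le\delta/2$, then $\tilde\sigma$ satisfies (P) with $\delta/2$.

**Proposition 3.3.** *Let $\sigma_0$ be Lipschitz, and let $e,L,j$ and $\eta>0$ be given. There is a compactly supported Lipschitz function $b$ with $\mathcal S(b)<\eta$ and $\sigma_0+b\in\mathcal U(e,L,j)$.*

*Proof.* Increasing $L$, we may assume that $\sigma_0$ is $L$-Lipschitz. Then $h(x)=x_d-\sigma_0(x')$ is $2L$-Lipschitz. In Steps I–IV all constants $C$ depend only on $d$ and $L$.

**Step I. The construction.** Since $d\ge3$, there is a horizontal unit vector $a\perp e$. Put $M=12L^2$ and $\kappa=18L^2\sqrt n$. We use three parameters, to be chosen in Step V: $\tau\in(0,1/2)$, $N\in\mathbb N$, and $\ell_1>0$ with $2\kappa\ell_1<1/j$. Define

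$$\ell_{k+1}=\frac{\tau^d}{N}\ell_k,\qquad r_k=2\kappa\ell_k,\qquad\rho_k=\frac{\tau\ell_k}{30L^2}.$$

For $1\le k\le N$ and $z\in\ell_k\mathbb Z^n$ with $|z|\le j+1$, consider the spike

$$b_{k,z}(x')=\Big(\kappa\ell_k-\frac{M|(x'-z)\cdot a|+|x'-z|}{\tau}\Big)_+ .$$

Let $b$ be the maximum of these finitely many functions, and let $\sigma=\sigma_0+b$. Then $\operatorname{Lip}b\le13L^2/\tau$, and $\sigma(x')-x_d=b(x')-h(x)$ is $15L^2/\tau$-Lipschitz.

Take $\delta<\ell_N/2$, and let $\Gamma,u,\mu$ be as in (P). Let $\mu_0$ and $\mu_1$ be the restrictions of $\mu$ to $\{b(x')=0\}$ and $\{b(x')>0\}$.

**Step II. The sides of the spikes.** Suppose that $b(x')=b_{k,z}(x')>0$, and choose the sign $\pm$ so that $\pm(x'-z)\cdot a\ge0$. Then

$$
\pm\frac\tau M\big(x_d-\sigma(x')\big)=(x'-z)\cdot a\pm\frac{\tau h(x)-\tau\kappa\ell_k+|x'-z|}{M}.
$$

The right side has the form $x\cdot a+G_0(x)$ with $\operatorname{Lip}G_0\le3L/M=1/(4L)$. Thus $\mu_1$ is carried by finitely many sets of the kind considered in Lemma 3.1.

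Once $\tau,N,\ell_1$ are fixed, we can therefore choose $\delta$, independently of $\Gamma$, so that the union of these sets has capacity at most $(2j)^{-2}$. By (C4),

$$\int u_r\,d\mu_1\le\mu_1(\mathbb R^d)\le\frac1{2j}\qquad\text{for all }r>0.\tag{7}$$

**Step III. Zeros of $u$ at every scale.** Let $x\in\Gamma$ satisfy $|x'|\le j$ and $|h(x)|\le\delta$, as $\mu_0$-almost every point does. Fix $k\le N$ and write $\ell=\ell_k$.

At the points $x\pm3L\sqrt n\,\ell e$, the function $G_\Gamma$ equals $\pm3L\sqrt n\,\ell$. Move each of them horizontally by at most $\sqrt n\,\ell$ to a point $x^\pm$ with $(x^\pm)'\in\ell\mathbb Z^n$. Then

$$\pm G_\Gamma(x^\pm)>0,\qquad|x^\pm-x|\le4L\sqrt n\,\ell,\qquad|h(x^\pm)|\le\kappa\ell/2 .$$

In particular $|(x^\pm)'|\le j+1$, so $b((x^\pm)')\ge\kappa\ell$.

Join $x^+$ to $x^-$ by a path with three pieces. It runs vertically from $x^+$ to the surface $\{h=-\ell\}$, follows that surface over the segment $[(x^+)',(x^-)']$, and then runs vertically to $x^-$. The path stays within distance $\kappa\ell$ of $x$. Along it $b-h\ge\ell$: on the vertical pieces $b\ge\kappa\ell$ and $h\le\kappa\ell/2$, and on the middle piece $h=-\ell$.

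Since $G_\Gamma$ changes sign, the path contains a point $y\in\Gamma$. The Lipschitz bound from Step I gives $b-h\ge\ell/2>\delta$ on $B(y,\rho_k)$. Hence

$$B(y,\rho_k)\subset B(x,r_k),\qquad u=0\text{ q.e. on }\Gamma\cap B(y,\rho_k).\tag{8}$$

**Step IV. Summation over the scales.** The layers $S_k=\{|h|\le5L\kappa\ell_k\}$ decrease with $k$, and $B(x,r_k)\subset S_k$. Define

$$d\nu_k=\big(\chi_{S_k\setminus S_{k+1}}+N^{-1}\big)|\nabla u|^2dx,\qquad\text{so that}\quad\sum_{k=1}^N\nu_k(\mathbb R^d)\le2.$$

Since $d\ge3$, the kernel $\Pi(z)=(\rho_k+|z-y|)^{1-d}$ satisfies $\int_{\mathbb R^d}\Pi^2\le C\rho_k^{2-d}$. On the next layer it satisfies the better bound

$$\int_{B(x,r_k)\cap S_{k+1}}\Pi^2\le C\rho_k^{2-2d}\,\ell_k^{d-1}\ell_{k+1}\le\frac CN\rho_k^{2-d}.$$

Apply Lemma 3.2 using (8). Split the integral into its parts inside and outside $S_{k+1}$, and use the Cauchy–Schwarz inequality on each. This gives

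$$u_{r_k}(x)\le C(\tau r_k)^{-s}\,\nu_k(B(x,r_k))^{1/2}\qquad\text{for }\mu_0\text{-a.e. }x.\tag{9}$$

If $x\in B(z,r)$, then $B(z,r)\subset B(x,2r)$. By Fubini's theorem it follows that

$$\int\frac{\nu_k(B(x,r_k))}{\mu(B(x,2r_k))}\,d\mu(x)\le\nu_k(\mathbb R^d).$$

Put $\mathcal E_k=r_k^{2-d}\int\mu(B(x,2r_k))\,d\mu(x)$. Integrating (9) and using the Cauchy–Schwarz inequality, we find

$$\int u_{r_k}\,d\mu_0\le C\tau^{-s}\,\nu_k(\mathbb R^d)^{1/2}\,\mathcal E_k^{1/2}.$$

Because $r_{k+1}\le r_k/2$, we have $\sum_kr_k^{2-d}\chi_{\{|x-z|<2r_k\}}\le C|x-z|^{2-d}$. Hence $\sum_k\mathcal E_k\le C\mathcal E(\mu)\le C$. Summing over $k$ and applying the Cauchy–Schwarz inequality once more, we obtain

$$\min_{1\le k\le N}\int u_{r_k}\,d\mu_0\le\frac{C_1}{N\tau^s},\qquad C_1=C_1(d,L).\tag{10}$$

**Step V. Choice of the parameters.** Take $N=\lceil2jC_1\tau^{-s}\rceil$. Then (7) and (10) prove (P).

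It remains to estimate $\mathcal S(b)$; constants may now depend on $j$ as well. Generation $k$ has at most $C\ell_k^{-n}$ spikes, each supported in a ball of radius $\kappa\tau\ell_k$. Since $n-s=d/2$,

$$|\{b\ne0\}|\le CN\tau^n\le C\tau^{d/2}.$$

For each $\lambda>0$, (4) therefore gives

$$\int\Theta(|\nabla b|/\lambda)\le C\tau^{d/2}\,\Theta\Big(\frac{13L^2}{\lambda\tau}\Big)\to0\qquad\text{as }\tau\to0,$$

uniformly in $\ell_1$. Fix $\tau$ so that the last two terms of $\mathcal S(b)$ sum to less than $\eta/2$.

Finally, $0\le b\le\kappa\ell_1$ and $|b(y)-b(z)|\le\min\{\kappa\ell_1,\,13L^2|y-z|/\tau\}$. By (4), the first two terms of $\mathcal S(b)$ tend to zero as $\ell_1\to0$. Choose $\ell_1$ accordingly, and then choose $\delta$ as in Step II. ∎

### 3.3 Passage to the limit

*Proof of Theorem 2.1(1).* The continuous functions $b\in W^{1,1}_{\rm loc}$ with $\mathcal S(b)<\infty$ form a complete metric space with distance $\mathcal S(b-\tilde b)$. For the last term of $\mathcal S$, completeness follows from uniform convergence and Fatou's lemma. Let $X$ be the closure of the compactly supported Lipschitz functions in this space.

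Each set $\{b\in X:\sigma_0+b\in\mathcal U(e,L,j)\}$ is open. It is also dense, by Proposition 3.3 applied to $\sigma_0+b_0$ for compactly supported Lipschitz $b_0$. By Baire's theorem there is $b\in X$ with $\mathcal S(b)<\eta$ such that $\sigma=\sigma_0+b$ belongs to $\mathcal U(e,L,j)$ for all $L,j\in\mathbb N$ and all $e$ in a countable dense set.

Suppose that $u$ and $\Gamma$ violate (5) for $Q_\sigma$. Replacing $u$ by a small multiple of $\min\{|u|,1\}$, we may assume that $0\le u\le1$ and $\|\nabla u\|_2\le1$. By (C1) and (C4), a compact subset of $\Gamma\cap\partial Q_\sigma\cap\{u>0\}$ carries a measure $\mu$ of energy $1$. By (C2) and dominated convergence,

$$\lim_{r\to0}\int u_r\,d\mu=\int u\,d\mu>0.$$

This contradicts (P) for large $j$. Hence $Q_\sigma$ is stable, and Theorem 2.3 applies. ∎

## 4 Interfaces at the critical exponent

In this section $d\ge3$, $p=d/2$ and $s=n-p=(d-2)/2$. Constants depend only on $d$. Capacities of subsets of $\mathbb R^n$ are taken in $\mathbb R^d$.

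### 4.1 A capacity estimate

For a cube $I\subset\mathbb R^n$, let $\ell(I)$ be its side length and $3I$ its closed concentric triple. The exponent $d/2$ enters through the square in the following estimate.

**Lemma 4.1.** *Let $w\in W^{1,p}(3I)$ be continuous and vanish on at least half of $3I$. Then*

$$\operatorname{cap}\{y\in3I:w(y)\ge\ell(I)\}\le C\,\ell(I)^{d-2}\Big(\frac1{|I|}\int_{3I}|\nabla w|^p\Big)^2 .$$

*Proof.* By scaling, assume that $\ell(I)=1$. Let $\nu=\chi_{3I}|\nabla w|^pdy$, with total mass $\bar\nu$. We may assume that $\bar\nu>0$.

Suppose that $w(y)\ge1$. Apply the Poincaré inequality on the convex sets $3I\cap B(y,r)$ for dyadic $r$, and sum the differences of successive means. Since the mean of $w$ over $3I$ is at most $C\bar\nu^{1/p}$, this yields

$$1\le C\sum_{r\in2^{\mathbb Z}}\big(r^{-s}\nu(B(y,r))\big)^{1/p}.$$

If $\nu(B(y,r))\le\lambda r^{2s}/\bar\nu$ for all $r\in2^{\mathbb Z}$, the right side is at most

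$$C\sum_{r\in2^{\mathbb Z}}\min\{\lambda r^s/\bar\nu,\ \bar\nu r^{-s}\}^{1/p}\le C\lambda^{1/(2p)}.$$

This is impossible for a sufficiently small $\lambda=\lambda(d)$. As $2s=d-2$, every such $y$ therefore has a radius $r_y$ with

$$r_y^{d-2}\le\lambda^{-1}\bar\nu\,\nu(B(y,r_y)).$$

These radii are bounded. Vitali's covering lemma provides disjoint balls $B(y_i,r_i)$ from this family whose fivefold enlargements cover $\{w\ge1\}$. By (C1) and (C4), the capacity of this set is at most $C\sum_ir_i^{d-2}\le C\bar\nu^2$. ∎

### 4.2 A random contact set

**Proposition 4.2.** *There is $\eta_0=\eta_0(d)>0$ with the following property. Suppose that $h\in W^{1,p}_{\rm loc}(\mathbb R^n)$ is continuous and*

$$|\{h\ne0\}|+\int|\nabla h|^p\le\eta_0.$$

*Then there is a compact set $K\subset[0,1]^n\cap\{h=0\}$ such that*

$$\operatorname{cap}K>\operatorname{cap}E_K,\qquad E_K=\{y:\operatorname{dist}(y,K)\le1,\ h(y)>\operatorname{dist}(y,K)\}.$$

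*Proof.* **Step I. Weights.** We work with the half-open dyadic subcubes of $I_0=[0,1)^n$. Call $I$ *good* if $h$ vanishes on at least half of $3I$. Let $F$ be the set of points of $I_0$ that lie only in good cubes. The weak type maximal inequality gives $|I_0\setminus F|\le C\eta_0$, so we may assume that $|F|\ge1/2$.

Let $\mathcal T$ be the family of cubes meeting $F$. All of them are good, and $\mathcal T$ contains the ancestors of each of its members. For $I\in\mathcal T$ of side $\ell$, put

$$E_I=3I\cap\{h\ge\ell/2\},\qquad\gamma_I=\frac1{|I|}\int_{3I\cap\{\ell/4<h<\ell/2\}}|\nabla h|^p .$$

We claim that

$$\operatorname{cap}E_I\le C\ell(I)^{d-2}\gamma_I^2,\qquad\sum_{I\in\mathcal T}|I|\gamma_I\le3^n\eta_0 .\tag{11}$$

The first bound is Lemma 4.1 applied to $w=\min\{(4h-\ell)_+,\ell\}$. The second holds because the triples of one generation overlap at most $3^n$ times a.e., while different generations use disjoint ranges of values of $h$.

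**Step II. Percolation.** Define

$$R_I=1+\sum_{I\subset J\subset I_0}\frac{\gamma_J}{\ell(J)},$$

where the sum includes $J=I$. Let $\hat I$ denote the parent of $I$, with the convention $R_{\hat I_0}=1$. Retain the cubes $I\in\mathcal T$ independently, with probabilities $R_{\hat I}/R_I$. A cube *survives* if it and all its ancestors are retained. This has probability $1/R_I$.

Let $K_k$ be the union of the closures of the surviving cubes of side $2^{-k}$. These compact sets decrease, and we put $K=\bigcap_kK_k$. Each point of $K$ lies in the closures of arbitrarily small good cubes. By continuity, $h=0$ on $K$.

If $y\in E_K$, then $\operatorname{dist}(y,K)>0$. Choose $\ell=2^{-k}\le1$ with $\ell/2<\operatorname{dist}(y,K)\le\ell$. Then $y\in3I$ for a surviving cube $I$ of side $\ell$, and $h(y)>\ell/2$. Thus $y\in E_I$, and (11) gives

$$\operatorname{cap}E_K\le CY,\qquad Y=\sum_{I\text{ survives}}\ell(I)^{d-2}\gamma_I^2.$$

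Since $R_I\ge\gamma_I/\ell(I)$ and $|I|=\ell(I)^{d-1}$,

$$\mathbb E\,Y=\sum_{I\in\mathcal T}\frac{\ell(I)^{d-2}\gamma_I^2}{R_I}\le\sum_{I\in\mathcal T}|I|\gamma_I\le3^n\eta_0 .\tag{12}$$

**Step III. The capacity of $K$.** The random measure

$$\mu_k=\sum_{I\text{ survives},\ \ell(I)=2^{-k}}R_I\,\chi_{I\cap F}\,dy$$

is carried by $K_k$ and has expected mass $|F|$.

Let $I,I'\in\mathcal T$ have side $2^{-k}$, and let $J$ be the smallest dyadic cube containing both. The probability that both survive is $R_J/(R_IR_{I'})$. Consequently

$$
\mathbb E\,\mathcal E(\mu_k)\le c_d\iint_{I_0\times I_0}|y-z|^{1-n}\Big(1+\sum_{J\in\mathcal T:\ y,z\in J}\frac{\gamma_J}{\ell(J)}\Big)dy\,dz .
$$

By scaling, $\iint_{J\times J}|y-z|^{1-n}dy\,dz=C\ell(J)|J|$. Together with (11), this gives

$$\mathbb E\,\mathcal E(\mu_k)\le C\Big(1+\sum_{J\in\mathcal T}|J|\gamma_J\Big)\le C.$$

Now (C4) and the Cauchy–Schwarz inequality imply

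$$\tfrac14\le\big(\mathbb E\,\mu_k(K_k)\big)^2\le\mathbb E\operatorname{cap}K_k\cdot\mathbb E\,\mathcal E(\mu_k).$$

Since $\operatorname{cap}K_k\downarrow\operatorname{cap}K$, we obtain $\mathbb E\operatorname{cap}K\ge c(d)>0$. By (12), $\mathbb E(\operatorname{cap}K-CY)>0$ if $\eta_0$ is small. Some outcome therefore satisfies $\operatorname{cap}K>CY\ge\operatorname{cap}E_K$. ∎

### 4.3 Construction of the touching surface

*Proof of Theorem 2.1(2) for $d\ge3$.* Let $B(\bar x,R)\subset D$ with $\bar x$ on the graph of $\sigma$.

**Step I.** Choose an $L^p$-Lebesgue point $z$ of $\nabla\sigma$ so close to $\bar x'$ that the graph of $\sigma$ over a neighbourhood of $z$ lies in $B(\bar x,R/2)$. For small $r>0$, let $\lambda$ be the affine function with gradient $\nabla\sigma(z)$ such that $\sigma-\lambda$ has mean zero on $z+r[-2,3]^n$.

Fix $\zeta_0\in C_c^\infty((-2,3)^n)$ equal to $1$ on $[-1,2]^n$, and put

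$$\bar\sigma(y)=\zeta_0(y)\,r^{-1}(\sigma-\lambda)(z+ry).$$

The Poincaré inequality gives $\|\nabla\bar\sigma\|_p\to0$ as $r\to0$.

We use the usual Lipschitz truncation [10, Chapter 6]. The continuous function $\bar\sigma$ is $1/4$-Lipschitz on the set where the maximal function of $|\nabla\bar\sigma|$ is at most a small dimensional constant. The complement of this set has measure at most $C\|\nabla\bar\sigma\|_p^p$. Let $\psi$ be a $1/4$-Lipschitz extension from this set to $\mathbb R^n$. Then $h=4(\bar\sigma-\psi)$ satisfies

$$|\{h\ne0\}|+\int|\nabla h|^p\le C\|\nabla\bar\sigma\|_p^p.$$

Fix $r$ so small that Proposition 4.2 applies, and let $K$ be the resulting set.

**Step II.** Since $\operatorname{cap}E_K<\operatorname{cap}K$, there is $v\in L^{q^*}(\mathbb R^d)$ with $0\le v\le1$, $v=1$ near $E_K$ and $\int|\nabla v|^2<\operatorname{cap}K$. By (C2), $v<1$ on a nonpolar subset of $K$.

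Let $\zeta$ be a smooth function equal to $1$ on $K$ and supported in $\{x\in\mathbb R^d:\operatorname{dist}(x,K)<1\}$. Then $u=\zeta(1-v)$ belongs to $H^1(\mathbb R^d)$. It vanishes on $\{y\in\mathbb R^n:h(y)>\operatorname{dist}(y,K)\}$, but it does not vanish q.e. on $K$.

**Step III.** The function $\phi=\psi+\frac14\operatorname{dist}(\cdot,K)$ is $1/2$-Lipschitz. Define the bi-Lipschitz homeomorphism

$$\Psi(y,t)=\big(z+ry,\ \lambda(z+ry)+r\phi(y)+rt\big),$$

and put $\Gamma=\Psi(\mathbb R^n\times\{0\})$.

Let $e$ be the upward unit normal to the graph of $\lambda$. The function $x_d-\lambda(x')-r\phi((x'-z)/r)$ grows with slope at least $1/2$ along $e$, so $\Gamma$ is a graph over all of $e^\perp$. Every chord $\xi$ of $\Gamma$ satisfies $|\xi\cdot e|\le|\xi|/2$. Hence $\Gamma\in\mathcal G(e,1)$.

If $\operatorname{dist}(y,K)\le1$ and $x=\Psi(y,0)$, then

$$\sigma(x')-x_d=\frac r4\big(h(y)-\operatorname{dist}(y,K)\big).$$

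It follows that $u\circ\Psi^{-1}$ vanishes q.e. on $\Gamma\cap\operatorname{int}Q_\sigma$. It does not vanish q.e. on $\Psi(K)$, which is contained in $\Gamma\cap\partial Q_\sigma\cap B(\bar x,R/2)$.

Thus $Q_\sigma$ is unstable along $\Gamma$ at a point of $B(\bar x,R/2)$. Theorem 2.4 applies, with $\varepsilon_0(d,R)=\varepsilon_1(d,1,R/2)$. ∎

## 5 Planar graphs and level sets

In the plane the obstruction needs no Sobolev regularity.

*Proof of Theorem 2.1(2) for $d=2$.* With $\bar x$ as above, take an open interval over which the graph of $\sigma$ lies in $B(\bar x,R/2)$. If $\sigma$ is constant there, $Q_\sigma$ is unstable along a horizontal line.

Otherwise, after a reflection, the interval contains $t_1<t_2$ with $\sigma(t_1)<\sigma(t_2)$. Let $\Gamma$ be the graph of the running maximum $t\mapsto\max_{[t_1,t]}\sigma$ on $[t_1,t_2]$, extended by constants. This function is continuous and nondecreasing, so $\Gamma\in\mathcal G(e,1)$ for $e=(-1,1)/\sqrt2$.

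Over $(t_1,t_2)$, the curve $\Gamma$ misses $\operatorname{int}Q_\sigma$. It contains the first point at which $\sigma$ reaches each level in $(\sigma(t_1),\sigma(t_2))$. The set of these points projects onto an interval, so it has positive length and is nonpolar. Some smooth function supported in the strip $(t_1,t_2)\times\mathbb R$ therefore violates (5). In both cases Theorem 2.4 applies with $L=1$. ∎

Touching zones are nevertheless possible in the plane if the interface need not be a graph.

**Proposition 5.1.** *Let $d\ge2$. For a residual set of $F$ in the Banach space of bounded uniformly continuous functions on $\mathbb R^d$, all the zones $Q=\{F\le t\}$, $t\in\mathbb R$, are stable. For each of them, problem (3) has a solution for all admissible data and every boundary rule.*

*Proof.* Let $\mathcal V(e,L,j)$ be the set of $F$ for which some $\delta>0$ satisfies

$$\operatorname{cap}\big(\Gamma\cap\{|F-t|\le\delta\}\cap B(0,j)\big)\le1/j\qquad\text{for all }t\in\mathbb R,\ \Gamma\in\mathcal G(e,L).$$

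This set is open. To prove that it is dense, let $F_0$ be bounded and Lipschitz, choose a unit vector $a\perp e$, and put

$$F(x)=F_0(x)+\lambda\operatorname{dist}(x\cdot a,\ell\mathbb Z),\qquad\lambda=1+4L\operatorname{Lip}F_0.$$

Then $F\to F_0$ uniformly as $\ell\to0$. For fixed $\ell$, finitely many slabs cover $B(0,j)$, and on each of them $F-t=\pm\lambda(x\cdot a+G_0)$ with $\operatorname{Lip}G_0\le1/(4L)$. By Lemma 3.1, $F\in\mathcal V(e,L,j)$.

Intersect these sets over $L,j\in\mathbb N$ and a countable dense set of directions. For $F$ in the intersection, every level set meets every Lipschitz graph in a polar set. Since $Q\setminus\operatorname{int}Q\subset\{F=t\}$, condition (5) holds, and Theorem 2.3 applies. ∎

**Remark 5.2.** The threshold $d/2$ concerns interfaces that are graphs, and existence for all data. The cost in Theorem 2.1(2) is constructed from the interface and the boundary rule. A particular cost may still attain its minimum when the interface is smooth.

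## References

1. D. R. Adams, L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.
2. G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002.
3. Z. Buczolich, G. Leobacher, A. Steinicke, Continuous functions with impermeable graphs, arXiv:2201.02159.
4. C. Calvo-Jurado, J. Casado-Díaz, M. Luna-Laynez, Homogenization of elliptic problems with the Dirichlet and Neumann conditions imposed on varying subsets, *Math. Methods Appl. Sci.* 30 (2007), doi:10.1002/mma.857.
5. C. Calvo-Jurado, J. Casado-Díaz, M. Luna-Laynez, Asymptotic behavior of nonlinear systems in varying domains with boundary conditions on varying sets, *ESAIM Control Optim. Calc. Var.* 15 (2009), 49–67.
6. D. Chenais, On the existence of a solution in a domain identification problem, *J. Math. Anal. Appl.* 52 (1975), 189–219.
7. D. Cioranescu, F. Murat, A strange term coming from nowhere, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.
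8. G. Dal Maso, F. Ebobisse, M. Ponsiglione, A stability result for nonlinear Neumann problems under boundary variations, *J. Math. Pures Appl.* 82 (2003); arXiv:math/0206215.
9. M. Erceg, P. Kunštek, M. Vrdoljak, Hybrid optimization techniques for multi-state optimal design problems, arXiv:2602.16592.
10. L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
11. D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
12. J. Haslinger, R. A. E. Mäkinen, *Introduction to Shape Optimization*, SIAM, 2003.
13. A. Henrot, M. Pierre, *Shape Variation and Optimization*, European Mathematical Society, 2018.
14. J.-P. Kahane, Y. Katznelson, Restrictions of continuous functions, *Israel J. Math.* 174 (2009), 269–284.
15. N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, 1972.
16. R. Lyons, Random walks, capacity and percolation on trees, *Ann. Probab.* 20 (1992), 2043–2088.
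17. V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, 2011.
18. F. Murat, L. Tartar, Calculus of variations and homogenization, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.
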